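# Lower Bounds for Duality-free Methods in Stochastic Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the duality-free methods of Liu, Liu and Tao for minimizing $\frac1n\sum_i F_i(\frac1m\sum_j G_j(x))+\frac\lambda2\|x\|^2$ can be improved. Let $\kappa$ be the condition number. First, non-convex components force $\Omega(\kappa^2)$ steps even when the inner function is exact. This holds for every unbiased sampling rule with adaptive probabilities and step sizes, for random reshuffling with any step-size schedule (when $\kappa\le n$), and for cyclic order with any constant step. It answers, for dual-free SDCA, a question of Shalev-Shwartz. Second, when the inner function is estimated by SVRG or SAGA, the sizes of the two sums multiply. For $n\gtrsim\kappa\log n$, every choice of step sizes, batch sizes and snapshots needs $\Omega((m\kappa)^{2/3}n^{1/3})$ queries. A new convergence analysis attains this bound on large data sets. For $m=n\ge\kappa^{8/3}$ the complexity is $\Theta(n\kappa^{2/3})$, whereas the original guarantee is $O(n\kappa^2)$.

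## 1 Introduction

Policy evaluation and risk-averse learning lead to the composition problem

$$\min_{x\in\mathbb R^N}\ P(x)=\frac1n\sum_{i=1}^nF_i(G(x))+\frac\lambda2\|x\|^2,\qquad G(x)=\frac1m\sum_{j=1}^mG_j(x).\tag{1}$$

Its Fenchel reformulation need not be convex-concave. Liu, Liu and Tao [1] therefore treat the outer sum by the dual-free SDCA update [2, 3]. Their method SCDF computes $G$ exactly, while SCDF-SVRG and SCDF-SAGA estimate it from mini-batches. Their Theorem 1 calls for batches of order $\kappa^2$ and epochs of order $n+\kappa^2$. A constant-factor reduction of the error then costs

$$O(m+n\kappa^2+\kappa^4)\tag{2}$$

queries. Other variance-reduced methods have neither the product $n\kappa^2$ nor so high a power of $\kappa$. We ask which of these losses belong to the analysis and which to the duality-free update itself. There are three main results.

- **The update needs $\kappa^2$ steps.** If the functions $F_i\circ G$ may be non-convex, the step count $O(n+\kappa^2)$ of [2] has the right dependence on $\kappa$. Importance sampling, adaptive sampling, reshuffling and cyclic order do not remove it (Theorems 1–3).
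- **A product of $m$, $n$ and $\kappa$ is unavoidable.** With either estimator, $\Omega(m+n+(m\kappa)^{2/3}n^{1/3})$ queries are needed. The example has one variable and identical convex outer functions. For SVRG, the bound survives even if all indices, batches and steps are chosen with full knowledge of the instance (Theorem 4).
- **The product bound is attained.** We replace (2) by $O(m+n+(m\kappa)^{2/3}n^{1/3}+\sqrt m\,\kappa^2)$, with $\kappa^{3/2}$ in the last term for convex components (Theorem 5 and Corollary 1). This is optimal within the class whenever the last term does not dominate.

### 1.1 Related work

Shalev-Shwartz [2, 3] proved the rate $n+\kappa$ for dual-free SDCA with convex components, and $n+\kappa^2$ without individual convexity. He asked whether the worse dependence is necessary [3, Section 5]. Non-uniform and adaptive sampling were studied in [3, 4, 5]. Other methods avoid the loss: SVRG achieves $n+\sqrt n\kappa$, and acceleration gives $n+n^{3/4}\sqrt\kappa$ [3, 6]. The latter matches the oracle lower bound under mean-square smoothness [7]; see [8] for recent bounds under individual smoothness. An oracle argument therefore cannot give $\kappa^2$. The closest method-specific result that we know is the $\tilde\Omega(n+\kappa)$ bound for SDCA in [9].

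The SVRG estimator of the inner function is due to Lian, Wang and Liu [10], who obtained $m+n+\kappa^3$. Later bounds are $m+n+(m+n)^{2/3}\kappa$ [11], $m+n+\kappa^{5/2}$ [12] and, with a recursive estimator and $n=1$, $m+\sqrt m\kappa$ [13]. For $m=n\ge\kappa^3$, the first three are $O(n)$. Theorem 4 shows that no tuning of SCDF-SVRG or SCDF-SAGA matches them.

Several ideas below have precedents. Lower bounds for adversarially biased gradients appear in [14]; here the bias must be produced by the estimator itself. Reshuffling is known to penalize gradient variance implicitly [15], and Theorem 2 exploits a related effect. The drift argument in Theorem 4 is classical [16]. Theorem 5 combines the potential of [2], stored function values as in [17], and the common treatment of SVRG and SAGA in [18].

## 2 Preliminaries

We use Euclidean and operator norms, and $n\ge2$ throughout. The letters $c,C$ denote positive absolute constants. Put $f_i=F_i\circ G$, let $x^*$ minimize $P$, and let $\beta_i^*=-\nabla f_i(x^*)$.

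**Assumption 1.** $P$ is $\lambda$-strongly convex. Each $\nabla F_i$ is bounded by $B_F$ and is $L_F$-Lipschitz. Each Jacobian $\partial G_j$ is bounded by $B_G$ and is $L_G$-Lipschitz.

These are the conditions of [1]. For affine inner maps we allow $B_F=\infty$ and read $B_FL_G$ as zero, as the quadratic examples of [1] require. Define

$$L=\lambda+B_G^2L_F+B_FL_G,\qquad \kappa=L/\lambda .$$

Each $f_i$ is $L$-smooth. Set $\nu=\kappa$ when every $f_i$ is assumed convex, and $\nu=\kappa^2$ otherwise.

**Definition 1.** A *duality-free method* keeps vectors $\beta_1,\dots,\beta_n$ and the iterate $x=\frac1{\lambda n}\sum_i\beta_i$. Step $k$ selects an index $i_k$ and a weight $\theta_k\in[0,1]$, and sets

$$\beta_{i_k}\leftarrow(1-\theta_k)\beta_{i_k}-\theta_kg_k,\qquad g_k=(\partial\hat G_k)^{\mathsf T}\nabla F_{i_k}(\hat G_k).\tag{3}$$

The sampling is *unbiased* if, given the past, $E[\theta_k\mathbf 1\{i_k=i\}]$ has the same value $\lambda\eta_k$ for every $i$.

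Thus $i$ may be drawn with any adaptive probability $p_i$ and given the weight $\lambda\eta_k/p_i\le1$. In [1], $i_k$ is uniform and $\theta_k=\lambda n\eta$.

**Definition 2.** A *table estimator* keeps points $\phi_1,\dots,\phi_m$. It chooses a size $A_k$ from the past. It then draws a batch $\mathcal A_k$ of that size uniformly with replacement, independently of $(i_k,\theta_k)$, and forms

$$\hat G_k=\frac1{A_k}\sum_{j\in\mathcal A_k}\big(G_j(x_k)-G_j(\phi_j)\big)+\frac1m\sum_{j=1}^mG_j(\phi_j).\tag{4}$$

The same formula with Jacobians defines $\partial\hat G_k$. Between steps, any entries may be overwritten by any points. Step $k$ costs $A_k$ queries, and each entry written costs one, including the initial $m$.

SVRG keeps all entries equal to one snapshot. SAGA writes $x_k$ into the entries of $\mathcal A_k$. As in [1, 2], we measure the primal and dual errors together:

$$\mathcal E_k=\|x_k-x^*\|^2+\frac1{\nu\lambda^2n}\sum_i\|\beta_i^k-\beta_i^*\|^2,\qquad \bar{\mathcal E}_0=\mathcal E_0+\frac{P(x_0)-P(x^*)}\lambda .$$

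The *complexity* of a method is the worst-case expected number of queries up to the first $k$ with $E\mathcal E_k\le\bar{\mathcal E}_0/40$.

## 3 Lower bounds for the duality-free method

In this section $\lambda=1$, $\nu=\kappa^2$, and every $G_j$ is the identity. With the exact inner function, (3) is both SCDF and dual-free SDCA.

### 3.1 Unbiased sampling

**Theorem 1.** For $\kappa\ge10$ there is a one-dimensional quadratic instance with condition number at most $\kappa$ and $\bar{\mathcal E}_0\le2$ on which every duality-free method with unbiased sampling, started at $\beta=0$, satisfies

$$E\mathcal E_k\ge\frac16\Big(1-\frac{16}{\kappa^2}\Big)^k\qquad\text{for all }k.$$

This holds with the exact inner function and with any table estimator.

**Remark 1.** Reaching $E\mathcal E_k\le\varepsilon$ thus takes $\Omega(\kappa^2\log(1/\varepsilon))$ steps for small $\varepsilon$. This matches [2] when $\kappa^2\ge n$.

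### 3.2 Sampling without replacement

Theorem 1 is caused by sampling noise, so one may hope to escape it by visiting every index once per pass. A second obstruction prevents this. Let $x=(t,y)\in\mathbb R\times\mathbb R^n$, $v_i=e_i-\frac1n\mathbf 1$, $a=\kappa-2$, and

$$F_i(t,y)=\tfrac12t^2-2t-a\,t\,\langle v_i,y\rangle .\tag{5}$$

Then $L\le\kappa$. Since $\sum_iv_i=0$, we have $P=t^2-2t+\frac12\|y\|^2$ and $x^*=(1,0)$.

**Theorem 2.** Let $C\sqrt n\le\kappa\le n$. Run SCDF on (5) from $\beta=0$, using an independent uniform permutation in each pass and any deterministic weights $\theta_k\in[0,1]$. Then

$$\|Ex_k-x^*\|\ge\tfrac12\|x_0-x^*\|\qquad\text{for all }k\le c\kappa^2 .$$

**Theorem 3.** Let $\kappa\ge4\sqrt n+2$. For every constant $\theta\in(0,1]$, there is an initial state from which SCDF with cyclic order on (5) satisfies

$$\|x_k-x^*\|\ge e^{-64k/\kappa^2}\|x_0-x^*\|>0\qquad\text{for all }k.$$

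**Remark 2.** Here even the mean iterate stalls. The indices not yet visited in a pass are those whose dual vectors lag behind, and their gradients push $t$ backwards. Larger steps increase the lag and hence the push.

## 4 Bounds for the duality-free and variance-reduced method

### 4.1 A lower bound for SVRG and SAGA estimates

We construct an instance whose outer function is affine near the range of $G$, but whose estimated gradient sees many small barriers. Let $\lambda=1$, $N=1$ and $\delta=13/(\kappa-1)$. We use two auxiliary functions.

- The convex ramp $\psi$ vanishes on $(-\infty,1]$ and has $\psi'(r)=\min\{1,r-1\}$ for $r\ge1$. Thus $\psi(r)=r-\frac32$ for $r\ge2$.
- The function $\omega$ is $4\delta$-periodic, with $\omega(0)=0$. Its derivative is $1$ on $[0,\delta]$, is $-1$ on $[2\delta,3\delta]$, and is linear on the two intervals between. Thus $|\omega|\le\frac54\delta$.

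With $v_j=e_j-\frac1m\mathbf 1\in\mathbb R^m$, define

$$G_j(x)=(x,\ \omega(x),\ xv_j),\qquad F_i(y,w,z)=-y+\delta\,\psi\Big(\frac w\delta-1+\psi\Big(\frac{\|z\|}\delta\Big)\Big).\tag{6}$$

The $F_i$ are identical. They are convex because $\psi$ is convex and nondecreasing. The function $z\mapsto\psi(\|z\|)$ is $1$-Lipschitz and $1$-smooth. Hence $B_F,B_G\le\sqrt3$, $L_F\le3/\delta$ and $L_G\le2/\delta$, which gives $L\le\kappa$.

Since $G(x)=(x,\omega(x),0)$, we have $f_i(x)=-x$ and $x^*=1$. The exact value of $-g_k$ would therefore be $1$.

A *barrier* is an interval $[4r\delta,(4r+1)\delta]\subset[\frac14,\frac12]$ with $r$ an integer. Put $q=1/3456$. Call step $k$ *blind* if $x_k$ lies in a barrier, $A_k\le qm$, and at most $qm$ table entries lie within $36\delta\sqrt{A_k}$ of $x_k$.

**Lemma 1.** On (6), $-g_k\in[-2,4]$ always, and $E[-g_k\mid\text{past}]\le\frac18$ at a blind step. For SVRG, $-g_k\in[0,2]$ always, and $g_k=0$ at a blind step for every batch.

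**Theorem 4.** Let $\kappa\ge C$ and $n\ge C\kappa\log n$. Run any duality-free method with unbiased sampling and a table estimator on (6), from $\beta=0$. Let $Q$ be the number of queries made until an iterate first exceeds $\frac12$. With probability at least $0.9$,

$$Q\ge c\big(m+n+(m\kappa)^{2/3}n^{1/3}\big).\tag{7}$$

On the same event, either $Q>n^4$, or at least $cn$ of these steps have

$$A_k\ge c\min\{m,(m\kappa/Q)^2\}.\tag{8}$$

For SVRG, both conclusions hold for every sequence of indices, weights, batches and snapshots. They also hold if the method restarts from averages of earlier states, as in [1].

**Remark 3.** A step changes only one of the $n$ dual vectors, so crossing the barriers takes $\Omega(n)$ accurate steps. With $S$ snapshots, an accurate step typically needs a batch of order $(\kappa/S)^2$. Balancing $mS$ against $n\kappa^2/S^2$ gives (7).

### 4.2 Convergence analysis

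For the upper bound, we use uniform $i_k$, constant $\theta=\lambda n\eta$, a constant batch size $A\le m$, and $\phi_j=x_0$ initially. After step $k$, each entry is replaced by $x_k$ with probability $p$, independently of $i_k$. This covers two methods:

- SCDF-SAGA, where $p=1-(1-1/m)^A$;
- SCDF-SVRG without epoch averaging, where the snapshot is renewed with probability $p=A/m$.

In both cases $A/(2m)\le p\le A/m$.

**Theorem 5.** Suppose Assumption 1 holds and

$$\lambda\eta\le\min\Big\{\frac1{2n},\ \frac1{16\nu},\ \frac p2,\ \frac{p\sqrt A}{12\kappa},\ \frac{\sqrt{pA}}{38\kappa\sqrt\nu}\Big\}.\tag{9}$$

Then $E\mathcal E_k\le8(1-\lambda\eta/2)^k\,\bar{\mathcal E}_0$.

**Remark 4.** Unlike the theorems of [1], this requires no minimum batch size and no bound on a level set.

**Corollary 1.** With $A=\lceil(m\kappa/(n+\nu))^{2/3}\rceil$ and equality in (9), both methods reach $E\mathcal E_k\le\varepsilon\bar{\mathcal E}_0$, for $\varepsilon\le\frac12$, in an expected number of queries

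$$O\Big(\big(m+n+(m\kappa)^{2/3}n^{1/3}+\kappa\sqrt{m\nu}\big)\log(1/\varepsilon)\Big).$$

**Corollary 2.** Let $\kappa\ge C$ and $n\ge C\kappa\log n$. Consider duality-free methods with unbiased sampling and a table estimator.

(a) If $mn^2\ge\kappa^2\nu^3$, their optimal complexity is $\Theta(m+n+(m\kappa)^{2/3}n^{1/3})$.

(b) Suppose the $f_i$ may be non-convex and the batch size is a constant determined by $m,n,\kappa$. Then the complexity is $\Omega(m^{2/3}(n\kappa^2+\kappa^4)^{1/3})$. Complexity $O(m)$ is attainable if and only if $m=\Omega(n\kappa^2+\kappa^4)$.

**Remark 5.** For $m=n$, part (a) gives $\Theta(n\kappa^{2/3})$ when $\kappa\le n^{3/8}$, and up to $\kappa=n^{3/5}$ for convex components. Part (b) shows that (2) identifies exactly when a constant number of inner passes suffices.

## 5 Conclusions

On large data sets, the guarantee (2) improves to $m+n+(m\kappa)^{2/3}n^{1/3}$ and no further. The quadratic dependence of dual-free SDCA on $\kappa$ is real under all three standard sampling schemes.

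Two questions remain open. We have not proved the $\kappa^2$ bound for arbitrary index sequences. We also do not know the exact complexity when $\kappa\sqrt{m\nu}$ dominates in Corollary 1. Our lower bounds concern the update (3), and do not cover outer mini-batches or schemes that alter the regularizer. Theorems 2 and 4 concern a fixed accuracy.

## Appendix

### A Analysis tools

**Lemma 2.** If $\alpha\in\mathbb R^m$ has at most $s$ nonzero entries, then $\|\sum_j\alpha_jv_j\|^2\ge(1-s/m)\|\alpha\|^2$.

*Proof.* The left side equals $\|\alpha\|^2-(\sum_j\alpha_j)^2/m$. Apply Cauchy–Schwarz. ∎

**Lemma 3 (Ville's inequality).** A nonnegative supermartingale that starts at $1$ ever reaches a level $b>0$ with probability at most $1/b$.

**Lemma 4** (cf. [1, 10]). Let $D=\frac1m\sum_j\|x-\phi_j\|^2$. For each fixed $i$, the estimate $g$ in (3) satisfies $E\|g-\nabla f_i(x)\|^2\le9L^2D/A$.

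*Proof.* The error equals

$$(\partial\hat G)^{\mathsf T}\big(\nabla F_i(\hat G)-\nabla F_i(G(x))\big)+\big(\partial\hat G-\partial G(x)\big)^{\mathsf T}\nabla F_i(G(x)).$$

We have $\|\partial\hat G\|\le3B_G$. Both $\hat G-G(x)$ and the second term are means of $A$ independent centered vectors. The two terms therefore have root mean square at most $3B_G^2L_F\sqrt{D/A}$ and $B_FL_G\sqrt{D/A}$, respectively. ∎

### B Proofs for the duality-free method

**Proof of Theorem 1.** Choose signs $s_i=\pm1$ with $\sum_is_i=0$, setting one $s_i$ to zero if $n$ is odd. Let $\sigma=\frac1n\sum_is_i^2\ge\frac23$ and $a=\kappa-1$, and take

$$F_i(x)=\tfrac12as_i(x-1)^2-x.$$

Then $x^*=\beta_i^*=1$ and $\bar{\mathcal E}_0\le2$. Subtract $1$ from $x$ and from every $\beta_i$, keeping the same names. Given $i_k=i$, the mean of $g_k+\beta_i$ in the original variables is now $as_ix+\beta_i$. Define

$$w=-\frac1{a\sigma n}\sum_is_i\beta_i,\qquad u=x-w,\qquad H=w^2+u^2 .$$

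Condition on the past, and let $\Delta$ denote the change in one step. Unbiasedness gives

$$E\Delta x=-\eta x,\qquad E[s_{i_k}\Delta x]=-\eta a\sigma u .$$

Also $\Delta w=-s_{i_k}\Delta x/(a\sigma)$. Hence $E\Delta w=\eta u$ and $E\Delta u=-\eta(x+u)$, while

$$E(\Delta u)^2\ge\Big(1-\frac1{a\sigma}\Big)^2\big(E[s_{i_k}\Delta x]\big)^2=(a\sigma-1)^2\eta^2u^2\ge\frac{\kappa^2\eta^2u^2}4 .$$

Since $2wu-2u(x+u)=-4u^2$, it follows for every $\eta$ that

$$E\Delta H\ge\Big(-4\eta+\frac{\kappa^2\eta^2}4\Big)u^2\ge-\frac{16}{\kappa^2}H .$$

Initially $H=1$. By Cauchy–Schwarz, $w^2\le\frac1{a^2\sigma n}\sum_i\beta_i^2\le\frac2{\kappa^2n}\sum_i\beta_i^2$. Thus $H\le2x^2+3w^2\le6\mathcal E_k$, and the theorem follows. ∎

**Proof of Theorem 2.** Put $K=a^2/n\le n$. On (5), the update preserves states of the form $\beta_i=(b_i,aw_iv_i)$. Write $t=\frac1n\sum_ib_i$ and $\bar w=\frac1n\sum_iw_i$. Then $\langle v_i,y\rangle=\frac an(w_i-\bar w)$, and a step on $i$ is the simultaneous update

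$$b_i\leftarrow b_i+\theta\big(2-t+K(w_i-\bar w)-b_i\big),\qquad w_i\leftarrow w_i+\theta(t-w_i).\tag{10}$$

*Reduction to two variables.* The map (10) is affine, and each permutation is independent of the state at the start of its pass. We may therefore compute expectations within a pass by starting from the expected state. By symmetry, that state has the form $b_i=t_0$, $w_i=w_0$ for all $i$.

Each index still has these values when it is visited. So, whatever the permutation, the two averages evolve by

$$t\leftarrow t+\eta\big(2-t-t_0-K(\bar w-w_0)\big),\qquad\bar w\leftarrow\bar w+\eta(t-w_0),$$

where $\eta=\theta_k/n$. From now on, $t$ and $\bar w$ denote expectations.

*One pass.* Let $h=2-t_0-w_0$, $U=t-w_0$ and $Z=K(\bar w-w_0)-h$. A step becomes

$$(U,Z)\leftarrow\big(U-\eta(U+Z),\ Z+\eta KU\big).$$

Direct expansion shows that it multiplies the positive definite form $W=KU^2+UZ+Z^2$ by exactly $1-\eta+K\eta^2$. This factor is at most one, because $K\eta\le1$.

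At the start of the pass, put $u=t_0-w_0$, $r=1-w_0$ and $H=u^2+2r^2$. Then $h=2r-u$. Use primes for the next pass, and let $D=w_0'-w_0$.

During the pass, $(U,Z)$ moves from $(u,-h)$ to $(u'+D,\ KD-h)$. Dividing the inequality $W_{\rm end}\le W_{\rm start}$ by $K$ and using $r'=r-D$ gives

$$H'+KD^2\le H-D(3u'+2u)+\frac{h(u'+D-u)}K .$$

Here $|D(3u'+2u)|\le\frac K2D^2+\frac{13}{2K}(H+H')$. Moreover $h^2\le3H$, $D^2\le H+H'$ and $(u'-u)^2\le2(H+H')$. Therefore

$$H'+\frac K2D^2\le H+\frac{11}K(H+H').\tag{11}$$

*Summation.* Fix a small absolute constant $\epsilon>0$, and take $C$ large enough that $K\ge1/\epsilon$. Consider the first $S=\lfloor\epsilon K\rfloor$ passes. Initially $H=2$. By (11), $H'\le H(K+11)/(K-11)$, so $H\le3$ throughout. Summing (11) over any initial sequence of these passes gives

$$H+\frac K2\sum D^2\le2+66\epsilon\le3 .$$

At each pass boundary, Cauchy–Schwarz now gives $|w_0|=|\sum D|\le\sqrt{6\epsilon}$. Consequently $u^2=H-2(1-w_0)^2=O(\sqrt\epsilon)$. Inside a pass,

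$$(K-\tfrac14)U^2\le W\le Ku^2-uh+h^2\le Ku^2+15 .$$

Thus $|t|\le|w_0|+|U|=O(\epsilon^{1/4})$, which is at most $\frac12$ for small $\epsilon$. This holds for $nS\ge\epsilon a^2/2$ steps. Since $x^*=(1,0)$, the theorem follows. ∎

**Proof of Theorem 3.** Now $K=a^2/n\ge16$. For $z\in(0,1]$, put

$$\mu=\frac1n\sum_{j=0}^{n-1}z^j,\qquad s=\frac{z^n-1+\theta}\theta .$$

We seek a solution of (10) in which, at step $k$, the index due $j$ steps later has

$$b=1+sz^{k+j},\qquad w=1+\mu z^{k+j}\qquad(0\le j<n).$$

Then $t=1+s\mu z^k$ and $\bar w=1+\mu^2z^k$. The second equation of (10) holds identically. The first holds when

$$s(s+\mu)=K\mu(1-\mu).\tag{12}$$

At $z=1$ the left side of (12) is larger. Decrease $z$ until either $s=0$ or $\mu=1-4/K$. This happens at a positive $z$, because $\mu\to1/n\le\frac12$ as $z\to0$. In the first case, the left side is zero and the right side is positive. In the second, the left side is at most $2$ and the right side is at least $3$.

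So (12) has a root with $s>0$ and $\mu\ge1-4/K$. Convexity of $j\mapsto z^j$ gives $z^{n-1}\ge2\mu-1\ge1-8/K$. Hence $z\ge e^{-32/a^2}\ge e^{-64/\kappa^2}$. Each step multiplies $x_k-x^*$ by $z$ and permutes its $y$-coordinates. Finally, $x_0\ne x^*$ because $s\mu>0$. ∎

### C Proofs for SCDF-SVRG and SCDF-SAGA

**Proof of Lemma 1.** Drop the index $k$, and write $\hat G=(\hat y,\hat w,\hat z)$. The estimated Jacobian is $(1,\hat\omega',0)$, where $|\hat\omega'|\le3$ and $E\hat\omega'=\omega'(x)$. Thus

$$-g=1-\rho\,\hat\omega',\qquad\rho=\psi'\big(\hat w/\delta-1+\psi(\|\hat z\|/\delta)\big)\in[0,1].$$

This gives $-g\in[-2,4]$. Since $|\hat w|\le4\delta$, we have $\rho=1$ whenever $\|\hat z\|\ge9\delta$.

At a blind step, draw a second independent batch, with estimate $\hat z'$. If $N_j,N_j'$ are the multiplicities of $j$ in the two batches, then

$$\hat z-\hat z'=\sum_j\alpha_jv_j,\qquad\alpha_j=\frac{(N_j-N_j')(x-\phi_j)}A .$$

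Call a draw of the first batch *good* if its entry is farther than $36\delta\sqrt A$ from $x$ and its index occurs in none of the other $2A-1$ draws. A draw fails to be good with probability at most $q+2A/m\le3q$. By Markov's inequality, at least $A/2$ draws are good with probability at least $1-6q$.

In that case $\|\alpha\|^2\ge(36\delta)^2/2$, and Lemma 2 gives $\|\hat z-\hat z'\|\ge18\delta$. Independence yields $\Pr(\|\hat z\|<9\delta)^2\le6q=24^{-2}$. Since $\omega'(x)=1$ in a barrier,

$$E[-g]=E[(1-\rho)\hat\omega']\le\tfrac3{24}=\tfrac18 .$$

For SVRG with snapshot $\tilde x$, we have $\hat\omega'=\omega'(x)$, so $-g\in[0,2]$. Also $\hat z=(x-\tilde x)\sum_j(N_j/A)v_j$. At a blind step, Lemma 2 gives $\|\hat z\|\ge36\delta\sqrt{1-q}$. Hence $\rho=1$ and $g=0$. ∎

**Proof of Theorem 4.** By Lemma 1, all $\beta_i$ stay in $[-2,4]$. The displacement $X_k=x_{k+1}-x_k$ therefore satisfies $|X_k|\le6\theta_k/n$. At least $n/12$ steps are needed, so $Q\ge\max\{m,n/12\}$.

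*Blind steps make little progress.* Whether a step is blind is determined by the past. At a blind step, unbiasedness and $x_k\ge\frac14$ give, conditionally on the past,

$$EX_k=\eta_k(E[-g_k]-x_k)\le-\frac{\eta_k}8,\qquad EX_k^2\le\frac{36\,E\theta_k}{n^2}=\frac{36\eta_k}n .$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $Ee^{nX_k/288}\le1$. Apply Lemma 3 from each of the first $n^4$ starting times. With probability at least $1-n^4e^{-n\delta/576}\ge0.9$, the blind displacements in every interval of the first $n^4$ steps sum to less than $\delta/2$. Work on this event.

If $Q>n^4$, then $(m\kappa)^{2/3}n^{1/3}\le m^{2/3}n\le Q$, which proves (7). So assume $Q\le n^4$.

*Every barrier needs many steps that are not blind.* Fix a barrier $I$. Consider the first iterate to its right, and the last earlier iterate to its left. The steps starting at the iterates between them all start in $I$. Their total displacement is at least $\delta-6/n\ge3\delta/4$. Blind steps contribute less than $\delta/2$, so at least $n\delta/24$ of these steps are not blind.

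*Many barriers have few table entries nearby.* For large $\kappa$ there are at least $1/(32\delta)$ barriers. Put $d=qm/(128Q)$, and first suppose $d\ge\delta$.

A point lies within $d$ of at most $(2d+\delta)/(4\delta)+1\le2d/\delta$ barriers, and at most $Q$ entries are written. Hence at most $2dQ/(\delta qm)=1/(64\delta)$ barriers have more than $qm$ written entries within distance $d$. In each remaining barrier, a step that is not blind must have

$$A_k>\min\{qm,\ (d/(36\delta))^2\}.$$

There are at least $\frac1{64\delta}\cdot\frac{n\delta}{24}=n/1536$ such steps. If instead $d<\delta$, every step satisfies this inequality. This proves (8).

Summing the batch sizes gives $Q\ge cn\min\{m,(m\kappa/Q)^2\}$. Since $n\ge\kappa$, either value of the minimum implies (7).

*Arbitrary choices for SVRG.* Here all $\beta_i$ lie in $[0,2]$, also after averaging. A blind step has $g_k=0$ and cannot increase $x$. Averaging cannot increase the running maximum of $x$, and a step increases it by at most $2/n$.

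If that maximum lies in a barrier, at least $2/n$ from its left end, any step that increases it starts in the barrier and is not blind. Each barrier therefore needs at least $n\delta/2-2\ge n\delta/24$ such steps. The counting argument above is deterministic and applies unchanged. ∎

**Proof of Theorem 5.** Rescale so that $\lambda=1$. Condition on the current state, and mark the next state by $+$. Put $\Lambda=3\kappa/\sqrt A$ and

$$R=\|x-x^*\|^2,\qquad B=\frac1n\sum_i\|\beta_i-\beta_i^*\|^2,\qquad D=\frac1m\sum_j\|x-\phi_j\|^2,$$

$$\Delta=P(x)-P(x^*),\qquad\Pi=\frac1m\sum_jP(\phi_j)-P(x^*).$$

Let $d=g+\beta_i$ and $V=E\|d\|^2$, so that $x^+=x-\eta d$. Averaging $d$ over $i$ alone gives $\nabla P(x)+\xi$, where $E\|\xi\|^2\le\Lambda^2D$ by Lemma 4.

*Primal error.* Strong convexity and Young's inequality give

$$ER^+\le(1-\eta/2)R-2\eta\Delta+2\eta\Lambda^2D+\eta^2V.\tag{13}$$

*Dual error.* We have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2\nu\Delta$. In general this follows from smoothness and $R\le2\Delta$. For convex $f_i$ it follows by averaging

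$$\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2\kappa\big(f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big).$$

As in [2], the updated vector satisfies

$$\|\beta_i^+-\beta_i^*\|^2=(1-\theta)\|\beta_i-\beta_i^*\|^2+\theta\|g+\beta_i^*\|^2-\theta(1-\theta)\|d\|^2 .$$

Since $\theta=n\eta\le\frac12$, we obtain

$$EB^+\le(1-\eta)B+2\eta\Lambda^2D+4\eta\nu\Delta-\tfrac12\eta V.\tag{14}$$

*Table.* Expand $\|x-\eta d-\phi_j^+\|^2$ and average over $i$ first, which is allowed because $\phi^+$ is independent of $i$. Convexity gives $\langle\nabla P(x),\phi_j^+-x\rangle\le P(\phi_j^+)-P(x)$. Cauchy–Schwarz bounds the expected average of $|\langle\xi,x-\phi_j^+\rangle|$ by $\Lambda D$. Since (9) implies $\eta\Lambda\le p/4$,

$$ED^+\le(1-p/2)D+2\eta(1-p)(\Pi-\Delta)+\eta^2V,\qquad E\Pi^+=\Pi-p(\Pi-\Delta).\tag{15}$$

*Combination.* Define

$$\Psi=R+\frac B{4\nu}+\gamma D+h\Pi,\qquad\gamma=\frac{10\eta\Lambda^2}p,\qquad h=\frac\eta p\big(2\gamma(1-p)+1\big).$$

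Adding (13)–(15) with these weights cancels every term in $\Delta$ and leaves

$$E\Psi^+-\Psi\le-\frac\eta2R-\eta\frac B{4\nu}-\frac p4\gamma D-\eta\Pi+\eta\Big(\eta+\gamma\eta-\frac1{8\nu}\Big)V .$$

By (9), both $\eta$ and $\gamma\eta$ are at most $1/(16\nu)$. Also $p/4\ge\eta/2$ and $h\le20(\eta\Lambda/p)^2+\eta/p\le2$. Hence $E\Psi^+\le(1-\eta/2)\Psi$. Finally, $\mathcal E_k\le4\Psi_k$ and $\Psi_0\le2\bar{\mathcal E}_0$. ∎

**Proof of Corollary 1.** The stated $A$ is at most $m$, because $\kappa\le\nu$. Initialization costs $m$, and each step costs $O(A)$ in expectation. By (9),

$$\frac A{\lambda\eta}=O\Big(A(n+\nu)+m+\frac{m\kappa}{\sqrt A}+\kappa\sqrt{m\nu}\Big).$$

Substitute the value of $A$. Then use $\nu\le\kappa\sqrt{m\nu}$ and

$$(m\kappa)^{2/3}\nu^{1/3}=m^{1/3}(\kappa\sqrt{m\nu})^{2/3}\le m+\kappa\sqrt{m\nu}.\qquad∎$$

**Proof of Corollary 2.** On (6) we have $\bar{\mathcal E}_0\le2$. If $E\mathcal E_k\le\bar{\mathcal E}_0/40$, Markov's inequality gives $x_k>\frac12$ with probability at least $0.8$. So, with probability at least $0.7$, the first $k$ steps cost at least $Q$ and the conclusions of Theorem 4 hold.

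This proves the lower bound in (a). The upper bound is Corollary 1, since $mn^2\ge\kappa^2\nu^3$ is equivalent to $\kappa\sqrt{m\nu}\le(m\kappa)^{2/3}n^{1/3}$.

For (b), it remains to prove the bound $\Omega(m^{2/3}\kappa^{4/3})$. By Theorem 1, the complexity is $\Omega(A\kappa^2)$, which suffices if $A\ge cm$. Otherwise, Theorem 4 gives either $Q>n^4$ or $Q\ge cm\kappa/\sqrt A$. In the first case, $Q\ge m^{2/3}n^{4/3}\ge m^{2/3}\kappa^{4/3}$. In the second, use

$$\max\{A\kappa^2,\ m\kappa/\sqrt A\}\ge(A\kappa^2)^{1/3}(m\kappa/\sqrt A)^{2/3}=m^{2/3}\kappa^{4/3}.$$

Conversely, Corollary 1 gives $O(m)$ when $m=\Omega(n\kappa^2+\kappa^4)$. ∎
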